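\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{korr}[theo]{Corollary}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\QED}{\hfill$\Box$}

\begin{document}

\centerline{\bf\large A Short Proof of the Tail Asymptotics for Products of Weibull-Type Risks}
\vskip .5cm
\centerline{Claude. Autonomous unpublished manuscript}
\vskip .5cm

\noindent{\bf Abstract:} We give a short proof of the theorem of Hashorva and Weng (2014) on the tail of the product of two dependent Weibull-type risks. The tail is written exactly as a Laplace integral with a strongly convex phase, and dominated convergence gives its asymptotics. We assume that the factor describing the dependence is polynomially bounded and is equivalent to a power function near the saddle point. No monotonicity of the regularly varying prefactors is needed. The original statement requires two provisos that its proof uses tacitly, and we show by examples that it is false without either one.

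\medskip
\noindent{\bf Key Words:} Weibull-type risks; product of dependent risks; regular variation; Laplace method.

\section{Introduction}

The product $Z=X_1X_2$ of two positive risks describes a randomly discounted loss, a scale mixture, or the supremum of a self-similar process over an independent random horizon. For the tail of such products under various assumptions see e.g., Cline and Samorodnitsky (1994), Liu and Tang (2010), Arendarczyk and D\c{e}bicki (2011) and Sarantsev (2011). Higher-order expansions for independent, identically distributed Weibull factors are given by Kamarauskas et al.\ (2026).

This note concerns risks of Weibull type. This means that the distribution functions $F_i$ of $X_i$ satisfy
\begin{equation}\label{Weib}
\Fb_i(u):=\pk{X_i>u}\sim g_i(u)\exp(-L_iu^{p_i}),\qquad u\to\infty,\quad i=1,2,
\end{equation}
where $L_i,p_i>0$, the functions $g_i$ are regularly varying at infinity, and $\sim$ says that the ratio of the two sides tends to 1. Put
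\begin{equation}\label{AB}
A=\Bigl(\frac{p_1L_1}{p_2L_2}\Bigr)^{\frac1{p_1+p_2}},\qquad B=L_1A^{-p_1}+L_2A^{p_2},\qquad
w_x=x^{\frac{p_1}{p_1+p_2}},\qquad z_x=Aw_x .
\end{equation}
The saddle point $z_x$ minimises $y\mapsto L_1(x/y)^{p_1}+L_2y^{p_2}$, and the minimum is $Bx^{p_1p_2/(p_1+p_2)}$.

Arendarczyk and D\c{e}bicki (2011, Lemma 2.1) found the exact asymptotics of $\pk{Z>x}$ for independent risks with $g_i(u)=C_iu^{\alpha_i}$. Hashorva and Weng (2014, Theorem 2.1) extended the formula to ultimately monotone $g_i$ and to a class of dependent risks. Their proof cuts off both ends of the integral for $\pk{Z>x}$, replaces $F_2$ by an absolutely continuous distribution, and smooths $g_2$. It then compares three remaining integrals as in Liu and Tang (2010), bounds the $g_i$ by monotonicity, and invokes the Laplace approximation. For independent risks, D\c{e}bicki et al.\ (2013, Theorem 2.1(b)) removed the monotonicity. They represent each risk, up to tail equivalence, as a random contraction, and combine the formula of Arendarczyk and D\c{e}bicki with earlier results on contractions and on products of bounded risks.

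Our aim is a direct proof for the dependent case. We write the factor $\exp(-L_1(x/y)^{p_1})$ as the integral of its derivative and exchange the order of integration. On the logarithmic scale this gives the exact identity \eqref{id}, in which the dependence and all irregularities of $F_1,F_2$ sit in an amplitude that tends to 1 at the saddle point. The phase is strongly convex on the whole line, so a single Gaussian function dominates the rescaled integrand. Nothing is smoothed, and no earlier result on products or on Laplace integrals is used. We quote only two basic properties of regularly varying functions.

The tools themselves are classical. The exchange of integrals is a form of integration by parts, which Sarantsev (2011, Theorem 3) applies to a Weibull-type risk multiplied by an independent bounded one. Rescaling followed by dominated convergence is the usual proof of Laplace's method; Asmussen et al.\ (2017, Theorem 3.1) use it for Weibull-like sums with densities.

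Section 2 states the theorem and relates it to the original formulation, including the two provisos which that formulation needs. Section 3 contains two short applications, and the proofs are in Section 4.

\section{Main Results}

Let $X_1,X_2$ be positive risks satisfying \eqref{Weib}. We use the dependence model of Hashorva and Weng (2014): for a measurable function $c\ge0$, all large $x$ and all $y>0$,
\begin{equation}\label{model}
\pk{X_1>x/y\mid X_2=y}=c(x,y)\,\Fb_1(x/y).
\end{equation}
We impose a global bound and a local condition on $c$. The bound is that, for some $K>0$ and $\beta\ge0$,
\begin{equation}\label{glob}
c(x,y)\le K(x+x/y)^\beta\qquad\text{for all large $x$ and all $y>0$.}
\end{equation}
The local condition is that, for some $D>0$ and $q_1,q_2\in\R$,
\begin{equation}\label{loc}
\frac{c(x,y)}{Dx^{q_1}y^{q_2-q_1}}\to1\qquad\text{as $x\to\infty$ and $y/z_x\to1$ jointly.}
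\end{equation}
With $\kappa=(p_2q_1+p_1q_2)/(p_1+p_2)$, define
\begin{equation}\label{lam}
\begin{split}
\lambda_x&=p_1L_1(x/z_x)^{p_1}=p_2L_2z_x^{p_2}=p_2L_2A^{p_2}x^{\frac{p_1p_2}{p_1+p_2}},\\
d_x&=Dx^{q_1}z_x^{q_2-q_1}=DA^{q_2-q_1}x^\kappa .
\end{split}
\end{equation}

\begin{theo}\label{th1}
If \eqref{Weib} and \eqref{model}--\eqref{loc} hold, then as $x\to\infty$
\begin{equation}\label{main}
\pk{Z>x}\sim d_x\Bigl(\frac{2\pi\lambda_x}{p_1+p_2}\Bigr)^{\frac12}\,\Fb_1(x/z_x)\,\Fb_2(z_x).
\end{equation}
Equivalently, by \eqref{Weib} and \eqref{lam},
\begin{equation}\label{HW}
\pk{Z>x}\sim D\Bigl(\frac{2\pi p_2L_2}{p_1+p_2}\Bigr)^{\frac12}A^{\frac{p_2}2+q_2-q_1}
x^{\frac{2p_2q_1+2p_1q_2+p_1p_2}{2(p_1+p_2)}}g_1(x/z_x)g_2(z_x)\exp\Bigl(-Bx^{\frac{p_1p_2}{p_1+p_2}}\Bigr).
\end{equation}
\end{theo}

Formula \eqref{HW} is the conclusion of Hashorva and Weng (2014, Theorem 2.1). Besides \eqref{Weib} and \eqref{model}, they assume that $g_1,g_2$ are ultimately monotone and that
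\begin{equation}\label{old}
K_1x^{\beta_1}\le c(x,y)\le K_2x^{\beta_2},\qquad
\lim_{x\to\infty}\ \sup_{y\in[a_1w_x,a_2w_x]}\bigl|c(x,y)-Dx^{q_1}y^{q_2-q_1}\bigr|=0,
\end{equation}
the inequalities being for all large $x$ and all $y>0$. Here $K_1,K_2,D>0$, $0<a_1<a_2$, and $\beta_i,q_i\in\R$. Their proof takes $a_1$ small and $a_2$ large, and it treats the error in \eqref{old} as a relative error. These are the two provisos, and the next corollary is their theorem with both made explicit.

\begin{korr}\label{co1}
Assume \eqref{Weib}, \eqref{model} and \eqref{old} with $a_1<A<a_2$. If $\kappa\ge0$, then \eqref{HW} holds. It also holds for every real $\kappa$ if the difference in \eqref{old} is replaced by $c(x,y)/(Dx^{q_1}y^{q_2-q_1})-1$. Neither assertion needs the lower bound in \eqref{old} or monotonicity of $g_1,g_2$.
\end{korr}

\noindent{\bf Remarks:} a) Without the provisos the original statement is false. Example 2 shows this when $A\notin(a_1,a_2)$. If $\kappa<0$ and \eqref{old} holds for one $D>0$, then it holds for every $D>0$, whereas \eqref{HW} can hold for at most one. Example 3 shows that this case occurs.\\
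b) The proof of Theorem \ref{th1} uses \eqref{model} only to write $\pk{Z>x}=\int c(x,y)\Fb_1(x/y)\dd F_2(y)$. Hence this integral has the asymptotics \eqref{main} for any measurable $c\ge0$ satisfying \eqref{glob} and \eqref{loc}.

\medskip
\noindent{\bf Example 1.} Suppose that \eqref{Weib} holds and that $(X_1,X_2)$ has the Farlie--Gumbel--Morgenstern distribution $F_1(u)F_2(y)(1-\tau\Fb_1(u)\Fb_2(y))$ with $\tau\in[-1,1)$. Allowing for atoms of $F_2$, we have
\[
c(x,y)=1+\tau F_1(x/y)\bigl(1-F_2(y)-F_2(y-)\bigr)\in[0,2].
\]
So \eqref{HW} holds with $D=1-\tau$ and $q_1=q_2=0$, as in Hashorva and Weng (2014, Example 2). The case $\tau=0$ is independence. In particular, independent unit exponentials $E_1,E_2$ satisfy
\begin{equation}\label{exp}
\pk{E_1E_2>x}\sim\sqrt\pi\,x^{1/4}e^{-2\sqrt x}.
\end{equation}

\noindent{\bf Example 2.} Let $X_2=E_2$, and let an independent fair coin decide whether $X_1=E_1$ or $X_1=\min(E_1,E_2)$. Then \eqref{Weib} holds with $p_i=L_i=1$, $g_1=1/2$ and $g_2=1$. Thus $A=1$, $w_x=\sqrt x$, and
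\[
c(x,y)=\frac{1+\mathbf 1\{y>\sqrt x\}}{1+e^{-x/y}}\in[1/2,2].
\]
Condition \eqref{old} holds with $q_1=q_2=0$, with $D=1$ if $a_2\le1$ and with $D=2$ if $a_1>1$. The two events $\{E_1E_2>x,\,E_i>\sqrt x\}$ are equally likely, their union is $\{E_1E_2>x\}$, and their intersection has probability $e^{-2\sqrt x}$. Therefore
\[
\pk{Z>x}=\tfrac12\pk{E_1E_2>x}+\tfrac12\pk{E_1E_2>x,\,E_2>\sqrt x}=\tfrac34\pk{E_1E_2>x}+\tfrac14e^{-2\sqrt x}.
\]
By \eqref{exp}, formula \eqref{HW} holds with $D=3/2$, so it fails with $D=1$ and with $D=2$.

\medskip
\noindent{\bf Example 3.} Put $\mu(u)=u/(1+u)$ and $k=\mu-\mu'$. Then $-1\le k\le\mu<1$ on $[0,\infty)$ and $\int_u^\infty k(v)e^{-v}\dd v=\mu(u)e^{-u}$. Hence $e^{-u-y}(1-k(u)k(y))$ is a density on $(0,\infty)^2$ with unit exponential marginals, and for this density
\[
c(x,y)=1-\mu(x/y)k(y).
\]
Since $\min(y,x/y)\le\sqrt x$, we have $(1+\sqrt x)^{-1}\le c(x,y)\le2$. For any $0<a_1<a_2$, moreover, $c(x,y)=y/x+1/y+O(1/x)$ uniformly in $y\in[a_1\sqrt x,a_2\sqrt x]$. So \eqref{old} holds with $q_1=q_2=-1/2$ and every $D>0$. Condition \eqref{loc} selects $D=2$, and Theorem \ref{th1} gives $\pk{Z>x}\sim2\sqrt\pi\,x^{-1/4}e^{-2\sqrt x}$.

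\section{Applications}

By Remark b), the density of a product needs no separate argument. The following result is the density statement in Hashorva and Weng (2014, Corollary 2.2), without its monotonicity assumptions.

\begin{korr}\label{co2}
Let $X_1,X_2$ be independent positive risks satisfying \eqref{Weib}. Suppose that $X_1$ has a bounded density $h_1$ with $h_1(u)\sim p_1L_1u^{p_1-1}\Fb_1(u)$. Then the density $h(x)=\int y^{-1}h_1(x/y)\dd F_2(y)$ of $Z$ satisfies
\[
h(x)\sim\frac{\lambda_x}{x}\,\pk{Z>x},\qquad x\to\infty .
\]
\end{korr}

Next, let $W$ be a standard Brownian motion and let $\mathcal T>0$ be independent of $W$, with $\pk{\mathcal T>u}\sim g(u)\exp(-Lu^p)$, where $L,p>0$ and $g$ is regularly varying. By reflection and scaling, the square of $\sup_{t\le\mathcal T}W(t)$ has the law of $W(1)^2\mathcal T$. Also $\pk{W(1)^2>u}\sim(2/(\pi u))^{1/2}e^{-u/2}$. Theorem \ref{th1} with $c=1$, applied at the level $x^2$, gives
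\[
\mathbb P\Bigl\{\sup_{t\le\mathcal T}W(t)>x\Bigr\}\sim\Bigl(\frac2{1+p}\Bigr)^{\frac12}g\bigl(Ax^{\frac2{1+p}}\bigr)
\exp\Bigl(-\Bigl(\frac1{2A}+LA^p\Bigr)x^{\frac{2p}{1+p}}\Bigr),\qquad A=(2pL)^{-\frac1{1+p}}.
\]
This recovers formula (3.1) of Hashorva and Weng (2014). For non-monotone $g$ it also follows from D\c{e}bicki et al.\ (2013).

\section{Proofs}

Every positive measurable function $g$ that is regularly varying at infinity satisfies
\begin{equation}\label{rv}
\frac{g(v)}{g(u)}\to1\quad\text{as $u\to\infty$, $v/u\to1$},\qquad\qquad \log g(u)=O(\log u)\quad\text{as $u\to\infty$};
\end{equation}
see Bingham et al.\ (1987), Theorem 1.2.1 and Proposition 1.3.6(i).

\medskip
\noindent\textsc{Proof of Theorem} \ref{th1}. Since \eqref{main} does not involve the $g_i$, we may take $g_i(u)=\Fb_i(u)\exp(L_iu^{p_i})$ for all $u>0$. These functions are regularly varying, and they are bounded on bounded intervals. Write $z=z_x$ and $\lambda=\lambda_x$. Throughout, $x$ is large, so that $1\le z\le x$, and $C$ denotes constants that do not depend on $x,y,s$. As $\lambda$ is a multiple of a positive power of $x$, we have $\log x=o(\lambda)$.

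\smallskip
\emph{An identity.} Define
\[
r_x(y)=\frac{c(x,y)\,g_1(x/y)}{d_x\,g_1(x/z)},\qquad m_x(s)=\E\bigl[r_x(X_2)\mid X_2>ze^s\bigr],\qquad
b_x(s)=e^{-p_1s}\,\frac{g_2(ze^s)}{g_2(z)}\,m_x(s).
\]
By \eqref{model}, $\pk{Z>x}=d_x\,g_1(x/z)\,\E\bigl[r_x(X_2)\exp(-L_1(x/X_2)^{p_1})\bigr]$. By \eqref{lam}, for every $y>0$,
\[
\exp\bigl(-L_1(x/y)^{p_1}\bigr)=\lambda\int_\R\mathbf 1\{y>ze^s\}\,e^{-p_1s}\exp\bigl(-\lambda e^{-p_1s}/p_1\bigr)\dd s .
\]
Insert this in the expectation, apply Tonelli's theorem, and use $\Fb_2(ze^s)=g_2(ze^s)\exp(-\lambda e^{p_2s}/p_2)$. The result is
\begin{equation}\label{id}
\pk{Z>x}=d_x\,\Fb_1(x/z)\,\Fb_2(z)\;\lambda\int_\R b_x(s)\,e^{-\lambda\psi(s)}\dd s,\qquad
\psi(s)=\frac{e^{-p_1s}-1}{p_1}+\frac{e^{p_2s}-1}{p_2}.
\end{equation}

\emph{The amplitude.} By \eqref{rv}, we have $g_i(u)\le(2+u)^C$ for all $u>0$, and the denominators $d_xg_1(x/z)$ and $g_2(z)$ are at least $x^{-C}$. If $y>ze^s$, then $x/y\le xe^{|s|}$. Hence \eqref{glob} gives, for all $s\in\R$,
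\begin{equation}\label{poly}
\sup_{y>ze^s}r_x(y)\le(xe^{|s|})^C,\qquad\text{and so}\qquad b_x(s)\le(xe^{|s|})^C .
\end{equation}
Let $\ve>0$. By \eqref{loc} and \eqref{rv} there is $\eta>0$ such that $|r_x(y)-1|\le\ve$ for $|\log(y/z)|\le2\eta$ and large $x$. For $y>ze^{2\eta}$ we have $|r_x(y)-1|\le x^C$ by \eqref{poly} with $s=0$. Thus, for $|s|\le\eta$,
\[
|m_x(s)-1|\le\ve+x^C\,\frac{\Fb_2(ze^{2\eta})}{\Fb_2(ze^{\eta})}
=\ve+\exp\Bigl(O(\log x)-\lambda\,\frac{e^{2p_2\eta}-e^{p_2\eta}}{p_2}\Bigr)=\ve+o(1).
\]
Together with \eqref{rv} for $g_2$, this proves
\begin{equation}\label{one}
b_x(s)\to1\qquad\text{as $x\to\infty$ and $s\to0$ jointly.}
\end{equation}

\emph{The limit.} We have $\psi(0)=\psi'(0)=0$ and $\psi''(s)=p_1e^{-p_1s}+p_2e^{p_2s}\ge p:=\min(p_1,p_2)$, so $\psi(s)\ge ps^2/2$ on $\R$. By \eqref{one} there is $\delta>0$ such that $b_x(s)\le2$ for $|s|\le\delta$ and large $x$. For $|s|>\delta$ and large $x$, \eqref{poly} gives
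\[
\log b_x(s)\le C(\delta^{-2}\log x+\delta^{-1})s^2\le p\lambda s^2/4 .
\]
Hence $b_x(s)e^{-\lambda\psi(s)}\le2e^{-p\lambda s^2/4}$ for all $s\in\R$. Substitute $s=t/\sqrt\lambda$. The integrand in \eqref{id} is then at most $2e^{-pt^2/4}$. For fixed $t$ it tends to $e^{-(p_1+p_2)t^2/2}$, by \eqref{one} and $\psi''(0)=p_1+p_2$. Dominated convergence yields
\[
\sqrt\lambda\int_\R b_x(s)\,e^{-\lambda\psi(s)}\dd s\to\int_\R e^{-(p_1+p_2)t^2/2}\dd t=\Bigl(\frac{2\pi}{p_1+p_2}\Bigr)^{\frac12},
\]
and \eqref{main} follows from \eqref{id}. \QED

\medskip
\noindent\textsc{Proof of Corollary} \ref{co1}. The upper bound in \eqref{old} gives \eqref{glob} with $\beta=\max(\beta_2,0)$. Since $a_1<A<a_2$, the interval $[a_1w_x,a_2w_x]$ contains every $y$ with $y/z_x$ close enough to 1. So a vanishing relative error on this interval gives \eqref{loc}. If $\kappa\ge0$, then $Dx^{q_1}y^{q_2-q_1}=Dx^\kappa(y/w_x)^{q_2-q_1}$ is bounded away from zero there, and a vanishing absolute error is also a vanishing relative error. In both cases Theorem \ref{th1} applies. \QED

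\medskip
\noindent\textsc{Proof of Corollary} \ref{co2}. The function $\rho(u)=uh_1(u)/\Fb_1(u)$ is bounded on bounded intervals, and $\rho(u)\sim p_1L_1u^{p_1}$. We have $h(x)=\int c(x,y)\Fb_1(x/y)\dd F_2(y)$ with $c(x,y)=x^{-1}\rho(x/y)$. This $c$ satisfies \eqref{glob} with $\beta=p_1$. It satisfies \eqref{loc} with $D=p_1L_1$, $q_1=p_1-1$ and $q_2=-1$, so that $d_x=\lambda_x/x$. Apply Remark b), and divide by \eqref{main} for $c=1$. \QED

\end{document}
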